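# Approximating the Degree of Fairness in Efficient House Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In house allocation, each of $n$ agents receives at most one of $m$ houses. Hosseini, Kumar and Roy studied how to minimize the number of envious agents, the total envy, or the largest total envy of an agent under an efficiency constraint. We settle the cases left open in their classification and bound the approximability of the hard ones.

Under a size constraint or maximum egalitarian welfare, and for arbitrary non-negative valuations, we give polynomial-time algorithms with ratio $n-1$ for total envy and $8n$ for minimax total envy. For both objectives, ratio $n^{1-\varepsilon}$ is NP-hard, and a linear ratio is optimal up to a constant factor unless FPT = W[1]. For the number of envious agents, the best ratio is linear up to polylogarithmic factors, assuming the randomized Exponential Time Hypothesis (ETH) and no restriction on $m$. Under maximum utilitarian welfare, minimax total envy is solvable exactly in polynomial time.

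**Keywords:** House Allocation, Envy, Social Welfare, Approximation

## 1 Introduction

When houses are assigned to agents, one per agent, envy is often unavoidable. A natural goal is then to make envy small while keeping the allocation efficient. Hosseini, Kumar and Roy [8] paired three measures of envy with three notions of efficiency: the size of the allocation, its utilitarian welfare (USW), and its egalitarian welfare (ESW).

Their main finding is a contrast. Among max USW allocations, both the number of envious agents and the total envy can be minimized in polynomial time. Among max ESW allocations, minimizing the number of envious agents or the largest total envy of an agent is NP-hard. They left three cases unresolved: total envy under a size constraint, total envy under max ESW, and minimax total envy under max USW. The difficulty with total envy lies in choosing which houses to leave vacant.

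**Example 1 (Vacancy and envy).** There are two blocks $P$ and $P'$ of $W$ houses each, a house $h$, and $W+1$ houses that nobody likes. Valuations are binary. Each block has $W$ residents, who like exactly that block. One further agent likes $P\cup\{h\}$, and another likes $P'\cup\{h\}$.

A max USW allocation uses both blocks and $h$, and it leaves some agent with envy at least $W$. If $P'$ stays vacant, everyone can be housed with total envy $1$.

### 1.1 Our Contributions

Table 1 summarizes the results. Its last three columns apply both to max ESW and to the constraint "size at least $k$".

| | max USW | Previously (ESW, size) | Ratio achieved | Ratio ruled out |
|---|---|---|---|---|
| min #envy | P [8] | NP-hard [8, 11] | $n-1$ | $O(n/\log^9 n)$, under randomized ETH |
| min total envy | P [8] | open | $n-1$ | $n^{1-\varepsilon}$ if P ≠ NP; $n/f(n)$ if FPT ≠ W[1] |
| minimax total envy | P (Theorem 6) | NP-hard [8, 13] | $8n$ | $n^{1-\varepsilon}$ if P ≠ NP; $n/f(n)$ if FPT ≠ W[1] |

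*Table 1: Polynomial-time approximability for weighted instances. Here $f$ is any computable, non-decreasing, unbounded function. The lower bound for #envy uses instances with $m$ quasi-polynomial in $n$.*

**Size.** We show that repeatedly computing a max USW allocation and deleting its most envied house approximates total envy within $n-1$ (Theorem 1). For minimax total envy we round a linear program (Theorem 4). For both objectives, ratio $n^{1-\varepsilon}$ is NP-hard even on binary instances (Theorem 2). Sublinear ratios are W[1]-hard with three distinct values (Theorem 3). Theorem 5 gives the lower bound for #envy.

**Utilitarian welfare.** We solve the remaining case exactly (Theorem 6). We also show that this tractability needs exact optimality: for complete allocations with at least a $1-\delta$ fraction of the maximum USW, the $n^{1-\varepsilon}$ hardness returns. Total envy can still be approximated within $n-1$ at every welfare target (Corollary 1).

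**Egalitarian welfare.** The ratios and lower bounds for size carry over to max ESW (Theorems 7 and 8). There, the $n^{1-\varepsilon}$ hardness uses values in $\{0,1,2\}$.

### 1.2 Related Work

Gan et al. [7] find an envy-free allocation, when one exists, by repeatedly deleting contested houses. Both of our approximation algorithms follow this pattern with different deletion rules.

Kamiyama et al. [11] proved that minimizing #envy is NP-hard. They also proved $n^{1-\varepsilon}$ hardness of approximation for *maximizing* the number of non-envious agents, which does not transfer to the minimization problem. Madathil et al. [13] showed that deciding whether the minimax total envy is at most $1$ is NP-hard for binary valuations, which excludes ratios below $2$. They left total envy open, and Hosseini, Roy and Sethia [9] also list its complexity as unknown. Minimizing subsidies is a related NP-hard problem with a different objective [3, 4]. Further techniques are credited where they are used.

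## 2 Model

An instance $\langle N,H,V\rangle$ has $n\ge2$ agents, $m$ houses, and rational values $v_i(h)\ge0$. It is *binary* if all values lie in $\{0,1\}$, and *weighted* in general. An allocation $A$ assigns distinct houses to some of the agents. For an unassigned agent, $A(i)=\emptyset$ and $v_i(\emptyset)=0$. We write $A(N)$ for the set of allocated houses and $x^+=\max\{x,0\}$. A *dummy* house is one that everyone values at zero.

**Fairness.** Define
$$\mathsf{envy}_{i,j}(A)=\big(v_i(A(j))-v_i(A(i))\big)^+,\qquad \mathsf{envy}_i(A)=\sum_j\mathsf{envy}_{i,j}(A).$$
The *total envy* is $\sum_i\mathsf{envy}_i(A)$. The *minimax total envy* problem minimizes $\max_i\mathsf{envy}_i(A)$. The number of agents with $\mathsf{envy}_i(A)>0$ is *#envy*. The envy *attracted* by a house $h\in A(N)$ is
$$e_A(h)=\sum_{i\in N}\big(v_i(h)-v_i(A(i))\big)^+,$$
so the total envy equals $\sum_{h\in A(N)}e_A(h)$.

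**Social welfare.** The *size* of $A$ is $|A(N)|$, and $A$ is *complete* if its size is $\min\{m,n\}$. Its utilitarian welfare is $\mathsf{USW}(A)=\sum_i v_i(A(i))$.

Let $\kappa$ be the largest number of agents who can receive positive value simultaneously; we assume $\kappa\geq 1$. Let $\beta^*$ be the largest value that can be guaranteed to $\kappa$ agents simultaneously. As in [8], an allocation is *max ESW* if $\kappa$ agents receive at least $\beta^*$. Both numbers are computable in polynomial time [8, Theorem 5]. The other agents in such an allocation have value zero. Unassigning them increases no envy, so our algorithms may leave them unassigned.

**Fairness-welfare trade-offs.** Let $\mathcal A(k,\beta)$ be the set of allocations of size at least $k$ in which every assigned agent has value at least $\beta$. The size constraint is $\mathcal A(k,0)$ with $k\le\min\{m,n\}$. The max ESW constraint is $\mathcal A(\kappa,\beta^*)$.

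We can maximize USW over $\mathcal A(k,\beta)$ in polynomial time. Keep the pairs of value at least $\beta$, add $n-k$ dummy houses adjacent to everyone, and find a maximum-weight $N$-saturating matching.

A *$\rho$-approximation* returns a feasible allocation whose objective is at most $\rho$ times the optimum.

## 3 Allocations of a Given Size

### 3.1 Minimum Total Envy

We present the first algorithm for any non-empty $\mathcal A(k,\beta)$, so that it also serves Sections 4 and 5.

**Algorithm description (Algorithm 1).** Start with $H'=H$ and an empty list. While some member of $\mathcal A(k,\beta)$ uses only houses of $H'$, do the following.

1. Find such a member $A$ of maximum USW, and add it to the list.
2. If $A$ is envy-free, stop.
3. Otherwise, delete from $H'$ a house $h\in A(N)$ maximizing $e_A(h)$.

The next lemma shows that a heavily envied house cannot belong to any allocation of low envy within $H'$.

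**Lemma 1.** *Let $A,B\in\mathcal A(k,\beta)$ use only houses of $H'$, and let $A$ have maximum USW among such allocations. Then every $h\in A(N)\cap B(N)$ satisfies*
$$e_A(h)\le\sum_{i\in N}\max_j\mathsf{envy}_{i,j}(B)\le\mathsf{total\ envy}(B).$$

*Proof.* Let $t_i=\max_{g\in B(N)}v_i(g)$ and $Z=\{i: v_i(A(i))>t_i\}$. For $i\in Z$, the house $A(i)$ lies outside $B(N)$. Hence we obtain an allocation $C$ by setting $C(i)=A(i)$ for $i\in Z$ and $C(i)=B(i)$ otherwise.

Every agent assigned in $B$ is assigned in $C$, and every pair of $C$ comes from $A$ or $B$. So $C$ lies in $\mathcal A(k,\beta)$ and uses only $H'$. From $\mathsf{USW}(C)\le\mathsf{USW}(A)$ we get
$$\sum_{i\notin Z}v_i(B(i))\le\sum_{i\notin Z}v_i(A(i)).$$
Since $v_i(h)\le t_i$ for all $i$, the agents of $Z$ contribute nothing to $e_A(h)$. Therefore
$$e_A(h)\le\sum_{i\notin Z}\big(t_i-v_i(A(i))\big)\le\sum_{i\notin Z}\big(t_i-v_i(B(i))\big).$$
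Each term of the last sum equals $\max_j\mathsf{envy}_{i,j}(B)$. ∎

**Theorem 1.** *On any weighted instance, Algorithm 1 lists at most $m+1$ members of $\mathcal A(k,\beta)$ in polynomial time. For every $B\in\mathcal A(k,\beta)$, some listed allocation $A$ satisfies all of the following:*

1. $\mathsf{USW}(A)\ge\mathsf{USW}(B)$;
2. $\mathsf{total\ envy}(A)\le(n-1)\cdot\mathsf{total\ envy}(B)$;
3. $\#\mathsf{envy}(A)\le(n-1)\cdot\#\mathsf{envy}(B)$.

*Proof.* Every round stops or deletes a house, so there are at most $m+1$ rounds. Let $A$ be the allocation of the last round that starts with $B(N)\subseteq H'$. Part 1 follows from the choice of $A$. If $A$ is envy-free, parts 2 and 3 are immediate, so assume it is not.

The house deleted in this round lies in $B(N)$, since otherwise another round would start with $B(N)\subseteq H'$. By Lemma 1, it attracts envy at most $\mathsf{total\ envy}(B)$. It is the most envied house, so the same bound holds for every house of $A(N)$.

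The envy relation of $A$ is acyclic. Indeed, passing houses along an envy cycle would increase USW while preserving the size and the bound $\beta$. Thus some agent is envied by nobody, and at most $n-1$ houses attract envy. This proves part 2.

Acyclicity also gives an agent who envies nobody, so $\#\mathsf{envy}(A)\le n-1$. By part 2, $B$ is not envy-free, and part 3 follows. ∎

We turn to lower bounds. The first replicates Example 1 along the edges of a graph. Madathil et al. [13] also reduce from Independent Set, using dummy houses to control how many vertices are selected. Our blocks and contested edge houses create the gap and make the reduction apply to total envy.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For complete allocations in binary instances with $m>n$, it is NP-hard to approximate min total envy or minimax total envy within $n^{1-\varepsilon}$.*

*Proof.* Let $G=(X,E)$ be a graph with $q$ vertices and at least one edge. We ask whether it has an independent set of size $r$, where $1\le r<q$. Put $s=q+|E|$ and $W=s^c$ for a constant integer $c\ge3/\varepsilon$.

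**Houses.** Create a block $P_x$ of $W$ houses for each vertex $x$, a house $h_e$ for each edge $e$, and $(q-r)W+|E|$ dummy houses.

**Agents and valuations.** Each block has $W$ *residents*, who like exactly that block. For each edge $e$ and endpoint $x$, an agent $a_{e,x}$ likes exactly $P_x\cup\{h_e\}$.

We have $n=qW+2|E|\le s^{c+1}$, and a complete allocation leaves exactly $(q-r)W$ houses vacant.

Suppose $I$ is an independent set of size $r$. Give each block $P_x$ with $x\in I$ to its residents. Give $h_e$ to $a_{e,x}$, choosing the endpoint $x$ in $I$ if there is one. All other agents receive dummy houses. For each edge $e$, the agent who misses $h_e$ has a vacant block and envies only the holder of $h_e$. Nobody else is envious, so both objectives are at most $|E|$.

Suppose instead that no such set exists, and take any complete allocation. It uses at least $rW$ block houses. Call $x$ *busy* if at least $W/q$ houses of $P_x$ are allocated. With at most $r-1$ busy vertices, fewer than $(r-1)W+q\cdot W/q=rW$ block houses would be used. So at least $r$ vertices are busy, and two of them form an edge $e=xy$.

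The residents of $P_x$ and $P_y$, together with $a_{e,x}$ and $a_{e,y}$, are $2W+2$ agents who like only $2W+1$ houses in total. One of them has value zero. That agent likes an entire busy block, so both objectives are at least $W/q$.

The gap is $W/(q|E|)>s^{c-2}\ge n^{1-\varepsilon}$. ∎

**Remark 1.** Deleting the dummy houses and requiring size at least $rW+|E|$ gives an equivalent instance with $m<n$. So, unless P = NP, the algorithm of [8] for min total envy complete allocations with $m\le n$ does not extend to general size constraints.

With weights, the gap can be made linear. The next reduction encodes vertices by codewords, a standard device in parameterized inapproximability (see, e.g., [12]).

**Theorem 3.** *Let $f$ be computable, non-decreasing and unbounded. Unless FPT = W[1], neither min total envy nor minimax total envy over complete allocations has a polynomial-time $n/f(n)$-approximation. This holds even with $n<m<2n$ and three distinct values.*

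*Proof.* In Multicolored Clique, a graph $(X,E)$ has its vertices partitioned into $r\ge2$ independent classes $X_1,\dots,X_r$. Deciding whether it has an $r$-clique is W[1]-hard with parameter $r$ [6].

Put $K=\binom r2$. Let $\ell=2^d$ be the least power of two with $\ell\ge|X|+|E|+K$ and $f(\ell)\ge2r^3$. Identify the vertices with distinct vectors in $\mathbb F_2^d$.

**Houses.** Create $2r\ell$ *code houses* $(a,z,\sigma)\in[r]\times\mathbb F_2^d\times\mathbb F_2$, a house $h_e$ for each edge $e$, and $r\ell+K$ dummy houses. For $x\in X_a$, let
$$C(x)=\{(a,z,\langle x,z\rangle):z\in\mathbb F_2^d\}.$$
Each $C(x)$ has size $\ell$, and sets from different classes are disjoint. Distinct vertices $x,x'$ of one class have $|C(x)\cup C(x')|=3\ell/2$.

**Agents and valuations.** All values not listed here are zero.

- Each code house has an *owner*, who values it at $\ell$.
- Each edge $e=xy$ has an *edge agent*, who values every house of $\{h_e\}\cup C(x)\cup C(y)$ at $1$.
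- Each pair of classes has a *hub*. It values at $\ell$ every code house and every $h_e$ with $e$ joining those two classes.

Then $\ell\le n=2r\ell+|E|+K\le(2r+1)\ell$ and $m=n+r\ell$.

Suppose there is an $r$-clique. Leave $C(x)$ vacant for each clique vertex $x$, and give the other code houses to their owners. Give each hub the house of its clique edge, and give every other $h_e$ to its edge agent. The remaining agents receive dummy houses. Only the $K$ agents of clique edges are envious, each by exactly $1$.

Suppose there is no $r$-clique. We claim that every complete allocation has a set of at most $K$ agents whose envy sums to at least $\ell/2$. An envious owner or hub has envy at least $\ell$, so assume there is none. Then every allocated code house is held by its owner. Only $r\ell$ houses are vacant, so some code house is allocated. Hence each hub holds an edge house for its own pair of classes.

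The $K$ edge agents of these houses have value zero. Their edges do not form a clique, so some class contains two distinct endpoints, and every class contains at least one. Together these agents therefore value at least $r\ell+\ell/2$ code houses. At least $\ell/2$ of those are allocated, which proves the claim.

For either objective, the gap is at least
$$\frac{\ell}{2K}>\frac{(2r+1)\ell}{2r^3}\ge\frac n{f(n)}.$$
The construction takes time polynomial in the graph size, times a computable function of $r$. The assumed approximation would thus put Multicolored Clique in FPT. ∎

### 3.2 Minimax Total Envy

Theorem 1 only yields ratio $n(n-1)$ for minimax total envy. A linear ratio requires a different deletion rule.

We work with $N$-saturating matchings in a given set of *allowed* agent-house pairs. Call the allowed pairs *almost upward closed* if there is a set $D$ of at most $n$ houses such that
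$$(i,g)\text{ allowed and }v_i(h)>v_i(g)\quad\Longrightarrow\quad(i,h)\text{ allowed or }h\in D.\tag{1}$$

For $H'\subseteq H$ and $t>0$, let $P(H',t)$ be the polytope of vectors $x\ge0$, supported on allowed pairs in $N\times H'$, that satisfy
$$\sum_g x_{ig}=1\quad(i\in N),\qquad\quad y_g\le\sum_{g':\,v_i(g')\ge v_i(g)-t}x_{ig'}\quad(i\in N,\ g\in H').\tag{2}$$
Here $y_g=\sum_j x_{jg}$ is the *load* of $g$. Note that (2) implies $y_g\le1$. A house $h\in H'$ is *supported* if some point of $P(H',t)$ has $y_h=1$. This can be tested by linear programming.

**Algorithm description (Algorithm 2).** Given $t>0$, start with $H'=H$. While $H'$ contains an unsupported house, delete it. If $H'$ becomes empty, report failure. Otherwise, form the graph $G_t$ of allowed pairs $(i,g)\in N\times H'$ with
$$\sum_{h\in H'}\big(v_i(h)-v_i(g)\big)^+\le8nt,\tag{3}$$
and return an $N$-saturating matching of $G_t$.

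**Lemma 2.** *Suppose the allowed pairs are almost upward closed. Suppose also that some allowed $N$-saturating matching $B$ has $\mathsf{envy}_{i,j}(B)\le t$ for all $i,j$. Then Algorithm 2 returns an allowed $N$-saturating matching $A$ with $\mathsf{envy}_i(A)\le8nt$ for all $i$.*

*Proof.* While $B(N)\subseteq H'$, the indicator vector of $B$ lies in $P(H',t)$. So no house of $B(N)$ is ever deleted, and the final $H'$ is non-empty. By (3), it suffices to verify Hall's condition in $G_t$.

Suppose $Y\subseteq N$ has a neighborhood $T$ with $|T|<|Y|$. Let $U$ consist of $T\cup(D\cap H')$ and one arbitrary house of $H'$, so that $1\le|U|\le2n$. For each $h\in U$, choose $x^h\in P(H',t)$ giving $h$ load $1$. Let $x$ be their average, with loads $y$. Define
$$z_i=\sum_{g:\ (i,g)\in G_t,\ x_{ig}>0}\frac{x_{ig}}{y_g}.$$
Then $\sum_{i\in Y}z_i\le|T|<|Y|$. Fix an agent $i\in Y$ with $z_i<1$.

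Let $\theta$ be the unique real number with $\sum_{h\in H'}(v_i(h)-\theta)^+=8nt$. The neighbors of $i$ in $G_t$ are its allowed houses in $H'$ of value at least $\theta$. Some allowed house has value below $\theta$, since otherwise $z_i\ge\sum_gx_{ig}=1$. By (1), every $h\in H'$ with $v_i(h)\ge\theta$ therefore lies in $U$.

For $j\ge0$, put
$$q_j=\sum_{g:\ v_i(g)\ge\theta+(j-1)t}x_{ig}.$$
This sequence is at most $1$, non-increasing, and eventually zero.

If $h\in U$ has $v_i(h)\ge\theta+jt$, then by (2) the point $x^h$ places all of agent $i$'s mass on values at least $\theta+(j-1)t$. So there are at most $|U|q_j$ such houses. Consequently,
$$8nt=\sum_{h\in U}(v_i(h)-\theta)^+\le t\sum_{j\ge0}\big|\{h\in U:v_i(h)\ge\theta+jt\}\big|\le2nt\sum_{j\ge0}q_j.\tag{4}$$

We now show that $q_{j+3}\le q_j/4$ for every $j\ge0$. Write $(a,b,c,d)=(q_j,q_{j+1},q_{j+2},q_{j+3})$, and assume $d>0$. Consider the three value ranges
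$$[\theta+jt,\ \theta+(j+1)t),\qquad[\theta+(j+1)t,\ \theta+(j+2)t),\qquad[\theta+(j+2)t,\ \infty).$$
Agent $i$ has mass $b-c$, $c-d$ and $d$ on them, all on edges of $G_t$. By (2), the houses in these ranges have loads at most $a$, $b$ and $c$, respectively. Hence
$$\frac{b-c}a+\frac{c-d}b+\frac dc\le z_i<1,\qquad\text{which gives}\qquad\frac{b-c}a<\frac{(b-c)(c-d)}{bc}.$$
This forces $b>c$, and dividing by $(b-c)/b$ gives $b/a+d/c<1$. Thus $d/a\le(b/a)(d/c)<1/4$, as claimed.

Since the sequence is eventually zero, $\sum_jq_j<3\sum_{p\ge0}4^{-p}=4$. This contradicts (4). ∎

**Theorem 4.** *For weighted instances, minimax total envy over allocations of size at least $k$ has a polynomial-time $8n$-approximation.*

*Proof.* If an envy-free solution exists, Algorithm 1 finds one. Otherwise, add $n-k$ dummy houses and allow all pairs, so that (1) holds with $D=\emptyset$. The $N$-saturating matchings represent exactly the allocations of size at least $k$, with the same envy.

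Run Algorithm 2 for every positive $t$ of the form $v_i(h)-v_i(g)$, and keep the best output. One of these values of $t$ is the largest pairwise envy in an optimal allocation, which is at most the optimum. Lemma 2 applies to that value. ∎

Theorems 2 and 3 give the corresponding lower bounds.

### 3.3 Minimum #Envy

For #envy, the ratio $n-1$ in Theorem 1 requires little more than recognizing envy-free instances. It is nevertheless nearly optimal under the *randomized ETH*. This hypothesis states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $p$ variables in time $O(2^{cp})$.

**Theorem 5.** *Under the randomized ETH, min #envy over complete allocations of weighted instances with $m\ge n$ has no polynomial-time $O(n/\log^9n)$-approximation.*

The proof is in Appendix A. It separates instances with $O(\log^8n)$ envious agents from instances that require at least $n/36$, using $m\le2^{O(\log^7n)}$ houses.

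## 4 Utilitarian Welfare

The remaining max USW case follows from an observation in the proof of [8, Theorem 4]: in a max USW allocation, an agent's envy depends only on its own house.

**Theorem 6.** *For weighted instances, minimax total envy over max USW allocations is solvable in polynomial time.*

*Proof.* In a max USW allocation $A$, every house that $i$ prefers to $A(i)$ is allocated. Otherwise, moving $i$ to it would increase USW. Thus $\mathsf{envy}_i(A)=c_i(A(i))$, where
$$c_i(g)=\sum_{h\in H}(v_i(h)-v_i(g))^+.$$

Add $n$ dummy houses to represent being unassigned. For each value $\tau$ among the numbers $c_i(g)$, compute a maximum-weight $N$-saturating matching on the pairs with $c_i(g)\le\tau$, if one exists. Its weight equals the maximum USW exactly when some max USW allocation has $\max_i\mathsf{envy}_i\le\tau$. Return the matching for the least such $\tau$. ∎

**Corollary 1.**

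1. *For weighted instances, min total envy over allocations of size at least $k$ and USW at least $w$ has a polynomial-time $(n-1)$-approximation, for every feasible $k$ and $w$.*
2. *Fix $\delta,\varepsilon\in(0,1)$. Over complete allocations with at least $1-\delta$ times the maximum USW, min total envy and minimax total envy are NP-hard to approximate within $n^{1-\varepsilon}$, even for binary instances.*

*Proof.* Part 1 follows from Theorem 1.

For part 2, take the instance of Theorem 2, with $n_0$ agents. Add $n_0\lceil1/\delta\rceil$ agents, each liking only a new house of its own. In the yes case, giving these agents their houses creates no envy and attains at least $1-\delta$ times the maximum USW. The no case is unchanged, because the number of vacant houses is the same. Increasing the constant $c$ absorbs the constant-factor growth in the number of agents. ∎

## 5 Egalitarian Welfare

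**Theorem 7.** *Over max ESW allocations of weighted instances, min total envy and min #envy have polynomial-time $(n-1)$-approximations. Minimax total envy has a polynomial-time $8n$-approximation.*

*Proof.* The first claim is Theorem 1 for $\mathcal A(\kappa,\beta^*)$.

For the second, consider the bipartite graph of positively valued pairs. By König's theorem, we can compute a vertex cover $C$ of size $\kappa$. Every matching of size $\kappa$ in this graph covers all of $C$. Add $n-\kappa$ dummy houses. Allow a pair $(i,h)$ if $v_i(h)\ge\beta^*$, or if $h$ is one of the new houses and $i\notin C$. The allowed $N$-saturating matchings then represent exactly $\mathcal A(\kappa,\beta^*)$.

Condition (1) holds with $D=C\cap H$. To see this, let $(i,g)$ be allowed and $v_i(h)>v_i(g)$. If $g$ is an original house, then $v_i(h)>\beta^*$, so $(i,h)$ is allowed. Otherwise $i\notin C$ and $v_i(h)>0$, so $h\in C$.

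Now test for an envy-free solution and enumerate $t$ as in the proof of Theorem 4. ∎

For hardness we use the value shift of [8, Theorems 7 and 8], with one extra agent to fix the optimal ESW.

**Theorem 8.** *Over max ESW allocations, the following hold.*

1. *For fixed $\varepsilon\in(0,1)$, min total envy and minimax total envy are NP-hard to approximate within $n^{1-\varepsilon}$, even with values in $\{0,1,2\}$.*
2. *Unless FPT = W[1], neither has a polynomial-time $n/f(n)$-approximation on weighted instances, for $f$ as in Theorem 3.*
3. *Under the randomized ETH, min #envy has no polynomial-time $O(n/\log^9n)$-approximation on weighted instances.*

*Proof.* Take an instance with $m\ge n$, and add $1$ to every value. Then add an agent $a_0$ and a house $h_0$. Agent $a_0$ values $h_0$ at $1$ and all other houses at $0$. All other agents value $h_0$ at $0$.

Now $\kappa=n+1$ and $\beta^*=1$. The max ESW allocations are exactly the complete allocations of the original instance, extended by the pair $(a_0,h_0)$. Agent $a_0$ neither envies nor is envied, and all other pairwise envy is unchanged.

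The claims follow from Theorems 2, 3 and 5. The extra agent changes the ratios by at most a constant factor, which is absorbed by adjusting $\varepsilon$, $f$, or the implied constant. ∎

## 6 Concluding Remarks

The three unresolved cases of [8] are now settled. For total envy and minimax total envy on weighted instances, under a size or max ESW constraint, the best polynomial-time ratio is linear in $n$ unless FPT = W[1].

We do not know whether ratio $\varepsilon n$ is attainable for every fixed $\varepsilon>0$, or whether binary instances admit ratio $o(n)$. For #envy, it remains open to prove a near-linear lower bound with polynomially many houses, or from P ≠ NP alone.

## Appendix A: Material Omitted from Section 3

The proof of Theorem 5 uses three known ideas: subsampling of free games [1], partitioning a formula into blocks of square-root size [2], and gap amplification by dispersers [15]. We prove the versions we need.

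We start from Dinur's PCP theorem [5], combined with the degree reduction of [14]. There are constants $\eta>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $p$ clauses to 3-CNF formulas $\varphi$ with $M\le p\,(\log p)^{O(1)}$ clauses, such that:

- every variable of $\varphi$ occurs in at most $\Delta$ clauses;
- if the input is satisfiable, so is $\varphi$ (the *yes case*);
- otherwise, every assignment violates at least $\eta M$ clauses of $\varphi$ (the *no case*).

By the sparsification lemma [10], distinguishing these cases in randomized time $2^{O(M^{7/8})}$ would refute the randomized ETH. We may assume that $M$ is large.

### A.1 Rows, Columns and Tests

Let $b=\lceil\sqrt M\rceil$. Partition the clauses into $b$ *rows* of at most $b$ clauses each. Partition the variables into $b'=3(\Delta+1)b$ *columns* of at most $b$ variables each, so that every row and column share at most one variable. This can be done greedily: when a variable is placed, fewer than $3b$ columns are full, and fewer than $3\Delta b$ contain a variable sharing a row with it.

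A *label* of a row is an assignment to its variables that satisfies its clauses. A label of a column is any assignment to its variables. Labels are tagged with their row or column, and there are $Q=2^{O(b)}$ in total. We assume every row has a label, since otherwise $\varphi$ is unsatisfiable. A row label and a column label *agree* if they do not differ on a shared variable.

In the no case, label all rows and columns arbitrarily. The column labels form an assignment violating at least $\eta M$ clauses. Each violated clause yields a disagreeing row-column pair, and each pair arises from at most $\Delta$ clauses. So the fraction of disagreeing pairs is at least
$$\frac{\eta M}{\Delta bb'}\ge4\gamma,\qquad\text{where }\gamma=\frac{\eta}{48\Delta(\Delta+1)}.\tag{5}$$

Set
$$L=2^{\lceil b^{1/4}\rceil},\quad d=\Big\lceil\frac{1+\ln L}\gamma\Big\rceil,\quad t=\Big\lceil\frac{d\ln(L+1)+2}{2\gamma}\Big\rceil,\quad s=\Big\lceil\frac{t\ln L+2}\gamma\Big\rceil.$$
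Thus $t,s=O(b^{3/4})$. A random *test* is a sequence of $t$ rows and $s$ columns, chosen uniformly and independently. A *certificate* for the test gives a label to each entry so that all row-column pairs agree. A set of labels *passes* the test if it contains all the labels of some certificate.

**Lemma 3.** *In the no case, any fixed set $\Lambda$ of at most $L$ labels passes a random test with probability at most $1/2$.*

*Proof.* For a set $J$ of row labels and a column $c$, let $S_J(c)$ be the set of labels of $c$ in $\Lambda$ that agree with all of $J$. Pick a uniform column $c$, and then a uniform label in $S_J(c)$. The *$J$-error* of a row label is the probability that $S_J(c)$ is empty or that the picked label disagrees with it.

Call a row *$J$-good* if it has a label of $J$-error at most $2\gamma$. Give each row a label of least $J$-error. By (5) and averaging, the mean of these errors is at least $4\gamma$. Hence at least a $2\gamma$ fraction of the rows are not $J$-good.

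Call a tuple $\alpha$ of labels from $\Lambda$ for the $t$ sampled rows *viable* if $S_\alpha(c)$ is empty for at most a $\gamma$ fraction of the columns. Given a viable $\alpha$, build $J\subseteq\alpha$ greedily, starting from the empty set. Add a label whenever it disagrees with at least a $\gamma$ fraction of $S_J(c)$ on average over $c$, where empty sets contribute zero.

Consider the average over $c$ of $\sum_{j=1}^{|S_J(c)|}1/j$. It starts at no more than $1+\ln L$. Removing $u$ of $v$ elements lowers such a sum by at least $u/v$, so each addition lowers the average by at least $\gamma$. Hence the final $J$ has size at most $d$. At that point every label of $\alpha$ has $J$-error at most $2\gamma$, because $S_J(c)\supseteq S_\alpha(c)$. So all sampled rows are $J$-good.

A union bound over the sets $J\subseteq\Lambda$ of size at most $d$ shows that a viable tuple exists with probability at most
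$$(L+1)^d(1-2\gamma)^t\le e^{-2}.$$
If none exists, each of the at most $L^t$ tuples extends to a certificate within $\Lambda$ with probability at most $(1-\gamma)^s$ over the sampled columns. These probabilities sum to at most $e^{-2}$. Finally, $2e^{-2}<1/2$. ∎

### A.2 Proof of Theorem 5

For each label $\lambda$, let $\Gamma(\lambda)\subseteq[L]$ be the set of $w=\lceil\log_2Q\rceil+2$ independent uniform samples. For $Z\subseteq[L]$, put $\Lambda_Z=\{\lambda:\Gamma(\lambda)\subseteq Z\}$. Call $Z$ *small* if $|Z|\le L/2$. The probability that some small $Z$ has $|\Lambda_Z|\ge L$ is at most
$$2^LQ^L2^{-wL}\le2^{-L}.$$

Independently, sample $16L$ tests. In the no case, Lemma 3 and Hoeffding's inequality show that a fixed set of at most $L$ labels passes more than $12L$ of them with probability at most $e^{-2L}$. Take a union bound over $Z$. In the no case, with probability at least $1-2^{1-L}$,
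$$\Lambda_Z\text{ fails at least }4L\text{ tests for every small }Z.\tag{6}$$

If some test has no certificate, then $\varphi$ is unsatisfiable and we stop. Otherwise we build the following instance.

**Houses.** Create one house for each certificate of each test, and number these houses $1,\dots,P$. Add $2L$ dummy houses. A certificate house *touches* $z\in[L]$ if $z\in\Gamma(\lambda)$ for one of its labels $\lambda$.

**Agents and valuations.** Each test has a *tester*. It values the houses of its own test at $P+1$, and every other certificate house at that house's number. Each $z\in[L]$ has two *guards*. They value every house touching $z$ at its number, and all other houses at zero.

Thus $n=18L\le m$. Each test has at most $2^{3bt+bs}$ certificates, so the instance can be built in time $2^{O(b^{7/4})}=2^{O(M^{7/8})}$.

In the yes case, a satisfying assignment induces $b+b'$ labels and a certificate for every test. Give each tester that certificate, and give the guards dummy houses. Only guards of touched elements are envious. There are at most $2(b+b')w=O(b^2)=O(\log^8n)$ of them.

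In the no case, assume (6) and take any complete allocation. It uses at least one certificate house. Let $Z$ be the set of elements touched by allocated houses.

- **$Z$ is not small.** For each $z\in Z$, the two guards of $z$ have the same unique favorite among the allocated houses, so one of them is envious. More than $L/2$ agents are therefore envious.
- **$Z$ is small.** Every allocated certificate has all its labels in $\Lambda_Z$. By (6), at least $4L$ tests have no allocated house. Their testers all have the same unique favorite allocated house, so at least $4L-1$ of them are envious.

In both cases at least $L/2=n/36$ agents are envious.

In the yes case, an $O(n/\log^9n)$-approximation returns an allocation with $O(n/\log n)$ envious agents, which is fewer than $n/36$ for large $M$. If it ran in polynomial time, it would distinguish the two cases in randomized time $2^{O(M^{7/8})}$. This contradicts the randomized ETH. ∎
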